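# When Are Additive Decoders Identifiable? A Classification of the Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive decoders are known to disentangle latent blocks when the second derivatives of different blocks are linearly independent. We remove this requirement and determine exactly when identifiability fails. For one-dimensional blocks we make no nonlinearity assumption. For a larger block, it is enough that any two of its own directions have independent second derivatives modulo the tangent space of the data. We prove that there are exactly three obstructions: scalar objects that fill a flat subspace, scalar objects given by abelian integrals on an algebraic curve, and two multi-dimensional objects that are paraboloids with the same quadratic part up to sign. In the last case, the learned latents are a constant pseudo-orthogonal mixture of the true ones, much as for Gaussian sources in linear ICA. The result holds for $C^2$ decoders and every partition of the latents.

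**Keywords:** Disentangled Representation Learning, Additive Decoders, Latent Identification, Translation Manifolds

## 1 Introduction

In this paper we study unsupervised disentanglement with an *additive decoder* $g(z)=\sum_{B\in\mathcal B}g^{(B)}(z_B)$, in which each block of latents renders one object. The main identifiability result in the thesis proposal of Mahajan [2024, Theorem 3.4.4], first published by Lachapelle et al. [2023], states that an additive autoencoder with zero reconstruction error recovers the blocks. It assumes *sufficient nonlinearity*: the first and second derivatives of all objects are jointly linearly independent. Later work relaxes this within each object, but still requires different objects to bend in independent directions. These theorems are silent when objects share their directions of curvature.

Our first contribution is a necessary and sufficient condition for identifiability (Theorem 4.3). It consists of the absence of three explicit families of objects. When all blocks are scalar, the theorem needs no nonlinearity assumption. For larger blocks, it needs a condition on two second derivatives at a time, both taken from the same object.

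Our second contribution describes what an entangled learner can do (Theorem 4.4). The main new step concerns multi-dimensional objects. We show that if a learner mixes them, then in suitable coordinates they are quadratic polynomials and the mixing is linear.

Cartesian-product extrapolation follows under the same conditions on connected supports (Corollary 4.6). Section 5 gives identifiable decoders to which the earlier theorems apply at no point.

## 2 Background & Literature review

**Additive decoders.** Brady et al. [2024] replace sufficient nonlinearity by interaction asymmetry and sufficient independence. Matthes et al. [2025] weaken these to *irreducibility* of each object and *separability* of its second derivatives from those of the others and from the first derivatives. These are the closest results we know. Their conditions are sufficient but not necessary, and Theorem 4.3 covers them in the present setting. Other recent guarantees constrain the Jacobian instead of assuming additivity [Nguyen and Fu, 2025, Simon et al., 2026].

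**Relation to linear ICA.** By the Darmois–Skitovich theorem, linear ICA is identifiable unless two sources are Gaussian [Comon, 1994]. Our result for multi-dimensional objects has the same form, with paraboloids in place of Gaussians. Here the linearity of the mixing is a conclusion rather than a hypothesis.

**Translation manifolds.** Lie [1882] and Wirtinger [1938] showed that a hypersurface which is a sum of curves in two ways, in general position, comes from an algebraic curve; see Little [1983]. Our abelian families are theirs. Our treatment of scalar objects follows the classical route through the converse of Abel's theorem [Griffiths, 1976], and uses a moment argument of Henkin and Passare [1999]. What we add in that case is the reduction from arbitrary codimension and $C^2$ regularity, without general position. We know of no earlier counterpart of the classification for multi-dimensional objects.

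**Other borrowed ideas.** Studying splittings of a form through its self-adjoint operators goes back to Harrison [1975]. Deducing that a manifold is quadratic from a vanishing cubic form is modelled on the Maschke–Pick–Berwald theorem for hypersurfaces [Nomizu and Sasaki, 1994].

## 3 Problem Setup

We use the setting of Mahajan [2024, Section 3.3].

**Assumption 3.1 (Data-generating process).** Let $\mathcal B$ be a partition of $[d_z]$ into $\ell\ge2$ blocks, and let $\mathcal Z^{\rm test}\subseteq\mathbb R^{d_z}$ be open. The decoder $g(z)=\sum_Bg^{(B)}(z_B)$ is a $C^2$-diffeomorphism from $\mathcal Z^{\rm test}$ onto its image in $\mathbb R^{d_x}$. We observe $x=g(z)$, where the support $\mathcal Z^{\rm train}\subseteq\mathcal Z^{\rm test}$ of $z$ is the closure of its interior.

**Objective.** An *exact learner* is a continuous encoder $\hat f$ together with a $\mathcal B$-additive decoder $\hat g:\mathbb R^{d_z}\to\mathbb R^{d_x}$, such that $\hat g$ is a $C^2$-diffeomorphism onto its image and $\mathbb E\|x-\hat g(\hat f(x))\|^2=0$. By continuity, reconstruction is then exact on the whole support. Hence $v:=g^{-1}\circ\hat g$ is a $C^2$-diffeomorphism from $\hat f(g(\mathcal Z^{\rm train}))$ to $\mathcal Z^{\rm train}$.

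**Definition 3.2 (Groups and identifiability).** At a given point, join a true block $B$ to a learned block $B'$ if $D_{B'}v_B\ne0$. The connected components of this bipartite graph are the *groups*. The learner is *locally disentangled* if, at every point, each group has one true and one learned block. The decoder $g$ is *identifiable on* an open set $\Omega\subseteq\mathcal Z^{\rm test}$ if every exact learner is locally disentangled, for every training support whose interior lies in $\Omega$.

A block is *scalar* if $|B|=1$ and *vector* otherwise. Let $T_B\subseteq\mathbb R^{d_z}$ be its coordinate subspace. Let $\Pi_z$ be the orthogonal projection of $\mathbb R^{d_x}$ whose kernel is the tangent space $\operatorname{Im}Dg(z)$. The *second fundamental form* is
$$\mathrm{II}_z(u,u'):=\Pi_zD^2g(z)[u,u'].$$
Two subspaces $U,U'$ are *conjugate* if $\mathrm{II}_z(U,U')=0$. By additivity, the $T_B$ are pairwise conjugate. Since $\mathrm{II}$ transforms as a tensor under changes of coordinates, so are the learned subspaces $Dv\,T_B$.

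## 4 Identifiability Analysis of Additive Decoders

### 4.1 Latent Identification

Vector objects need some assumption, since an object that is itself a sum of two objects cannot be expected to stay in one block.

**Assumption 4.1 (Nonlinearity of vector objects).** Each vector block $B$ satisfies one of the following.

- **(a)** For $z$ in a dense subset of $\Omega$, the vectors $\mathrm{II}_z(u,u)$ and $\mathrm{II}_z(u',u')$ are linearly independent whenever $u,u'\in T_B$ are.
- **(b)** For all $z\in\Omega$, the span of $\mathrm{II}_z(T_B,T_B)$ meets the span of $\bigcup_{B'\ne B}\mathrm{II}_z(T_{B'},T_{B'})$ only in $0$, and $T_B$ is not a direct sum of two nonzero conjugate subspaces.

Option (a) is the new one. It involves no second derivative of any other object. Option (b) is separability and irreducibility, read modulo the tangent space. We allow it so that the earlier results are included.

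**Definition 4.2 (Exceptional families).** A set of blocks is *exceptional* at $z$ if one of the following holds in a neighbourhood of $z$.

1. **Flat family.** It consists of $k\ge1$ scalar blocks whose velocities $Dg^{(i)}(z_i)$ stay in one fixed subspace of dimension $k$.

2. **Twin paraboloids.** It consists of two vector blocks $B,B'$ of the same size $m$, and
$$g^{(B)}=c+Ls+Q(s),\qquad g^{(B')}=c'+L's'\pm Q(s').$$
Here $s(z_B),s'(z_{B'})\in\mathbb R^m$ are $C^2$ coordinates, $L,L'$ are linear, and $Q:\mathbb R^m\to\mathbb R^{d_x}$ is homogeneous quadratic.

3. **Abelian family.** It consists of $k\ge2$ scalar blocks with
$$g^{(i)}(z_i)=c_i+\int_{p_i}^{\gamma_i(z_i)}\omega,\qquad i=1,\dots,k,$$
for the following data.
   - $V\subseteq\mathbb R^{d_x}$ has dimension $k+1$, and $C\subset\mathbb P(V\otimes\mathbb C)$ is a reduced real algebraic curve of degree $2k$.
   - A real hyperplane meets $C$ transversally in real points $p_1,\dots,p_{2k}$. The first $k$ are linearly independent, and so are the last $k$.
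   - $\omega$ is a real $V$-valued abelian differential on $C$. For $p$ near these $2k$ points, $\omega(p)$ is nonzero and takes values in the line $p$.
   - $\gamma_i$ is a $C^2$ chart of the real arc through $p_i$, and equals $p_i$ at $z$.

Abelian differentials are recalled in Appendix A.1. For $k=2$, an example is a plane quartic $F(r,t)=0$ with $\omega=(1,r,t)\,dr/\partial_tF$.

**Theorem 4.3 (Characterization of identifiability).** *Under Assumptions 3.1 and 4.1, the decoder $g$ is identifiable on $\Omega$ if and only if it has no exceptional family at any point of $\Omega$.*

The proof is in Appendix A.3. It rests on the next result, proved in Appendix A.2.

**Theorem 4.4 (Structure of entanglement).** *Suppose that Assumptions 3.1 and 4.1 hold, and that there is no flat family in $\Omega$. Take an exact learner for a support whose interior lies in $\Omega$. Near each point of a dense open subset of that interior, the groups are constant. Each group has $k$ true and $k$ learned blocks, all of one size $m$, where $k$ and $m$ depend on the group. If $k\ge2$, then:*

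- *For $m=1$, the true blocks form an abelian family.*
- *For $m\ge2$, there are $C^2$ coordinates $s_i$ on the true blocks and $\hat s_j$ on the learned blocks, signs $\epsilon_i,\hat\epsilon_j$, a quadratic map $Q$, and a constant $k\times k$ matrix $O$ such that*
$$g^{(i)}=c_i+L_is_i+\epsilon_iQ(s_i),\qquad s_i=\sum_jO_{ij}\hat s_j,\qquad O^\top\operatorname{diag}(\epsilon)\,O=\operatorname{diag}(\hat\epsilon).$$

**Relation to earlier assumptions.** In a flat family, $\mathrm{II}$ vanishes on each member. For twin paraboloids, the two blocks have the same span of $\mathrm{II}$. In an abelian family, these spans all lie in one line. Sufficient nonlinearity excludes all three cases and implies (a). Separability and irreducibility at every point, with $\mathrm{II}\neq0$ on scalar blocks, also exclude them and imply (b). So Theorem 4.3 contains Theorem 3.4.4 of Mahajan [2024] and its later refinements for additive decoders.

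Exceptional families occupy few dimensions. Definition 4.2 therefore gives a simple test at once.

**Corollary 4.5.** *Under Assumptions 3.1 and 4.1, $g$ is identifiable on $\Omega$ if the following hold on every open box in $\Omega$.*

- *For each $m\ge2$, at most one object of size $m$ has an affine hull of dimension at most $m(m+3)/2$.*
- *No scalar object is a straight segment, and the velocities of any $k\ge2$ scalar objects span at least $k+2$ dimensions.*

### 4.2 Cartesian-product extrapolation

The passage from local to global disentanglement follows Lachapelle et al. [2023]. Appendix A.4 gives the short argument.

**Corollary 4.6 (Global disentanglement and extrapolation).** *Let $\Omega$ be the interior of $\mathcal Z^{\rm train}$. Suppose that Assumptions 3.1 and 4.1 hold, that $\Omega$ has no exceptional family, and that any two points of $\Omega$ are joined by a piecewise $C^1$ path in $\mathcal Z^{\rm train}$. Then every exact learner satisfies*
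$$\hat g^{(B)}\big(\hat f_B(g(z))\big)=g^{(\pi(B))}(z_{\pi(B)})+c^{(B)}\qquad\text{for all }z\in\mathcal Z^{\rm train},\tag{4.1}$$
*for a permutation $\pi$ of the blocks and constants that sum to zero.*

*Consequently, if we choose one point $z^B\in\mathcal Z^{\rm train}$ per block and set $\hat z_B=\hat f_B(g(z^B))$, then $\hat g(\hat z)=\sum_Bg^{(\pi(B))}(z^B_{\pi(B)})$. If each $g^{(B)}$ is injective, then $v_{\pi(B)}$ depends only on $\hat z_B$.*

## 5 Examples

**Example 5.1 (Scalar objects sharing one pixel).** The decoder $(z,\sum_iz_i^2)$ is not identifiable, since the latents can be rotated. In contrast, $(z,\sum_iz_i^3)\in\mathbb R^{d_z+1}$ is identifiable on $\mathbb R^{d_z}$.

Indeed, any $k$ objects span $k+1$ dimensions, so no family is flat. The velocity of object $i$ moves on a projective line with coordinate $\mu=3z_i^2$. In an abelian family, this line would be a component of $C$, and $dz_i$ would be a rational form on it. This is impossible because $(dz_i/d\mu)^2=1/(12\mu)$.

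**Example 5.2 (Second derivatives at a point do not decide).** Let $z_B=(s_B,t_B)$ with $s_B>0$, and
$$g(z)=\Big(z,\ \sum_B\frac{(1,\,t_B,\,t_B^2)}{s_B}\Big)\in\mathbb R^{2\ell+3}.$$
Write the shared term of one object as the symmetric matrix $pp^\top/s$ with $p=(1,t)$. Its second derivative in the direction $(\sigma,\tau)$ is $2\zeta\zeta^\top$, where $\zeta=s^{-1/2}\big((0,\tau)-\sigma p/s\big)$. The map $(\sigma,\tau)\mapsto\zeta$ is invertible, so (a) holds.

All objects have the same span of second derivatives, so separability fails everywhere. At every point, the second-order Taylor polynomial of $g$ consists of twin paraboloids and is not identifiable. Nevertheless, $g$ is identifiable. If an object were quadratic in some coordinates, then $s_B$ and $1/s_B$ would be nonconstant polynomials with product $1$. For comparison, sufficient nonlinearity needs $d_x\ge5\ell$ for these block sizes.

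**Example 5.3 (Importance of Assumption 4.1).** Option (a) cannot be weakened to "$\mathrm{II}(u,u')\ne0$ for all nonzero $u,u'\in T_B$". Take four distinct collinear points on a smooth plane quartic, and integrate $\omega$ over small *complex* discs around two of them. This gives two objects of real dimension two in $\mathbb C^3=\mathbb R^6$.

On each object, $\mathrm{II}$ is a nonzero multiple of complex multiplication. Each object spans six real dimensions, whereas a quadratic map of two variables spans at most five. So there is no exceptional family. Yet the other two points give an entangled exact learner by Abel's theorem, as in Appendix A.3.

## 6 Conclusion

We replaced independence between the curvatures of different objects by an exact list of exceptions. For scalar latents, this settles local identifiability of additive decoders. For vector objects satisfying Assumption 4.1, the only further obstruction is a pair of twin paraboloids.

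There are two limitations. First, necessity is local: an exceptional family produces an entangled learner on a small support, which need not extend to a prescribed larger one. Second, we do not classify vector objects that violate Assumption 4.1. Further exceptions exist there. Example 5.3 is one, and the theta divisor of a cubic threefold is locally a sum of two complex surfaces in several ways [Clemens and Griffiths, 1972].

## Appendix A: Identifiability and Extrapolation Analysis

### A.1 Useful definitions and lemmas

At a given point, call a block *curved* if it is scalar with $\mathrm{II}\ne0$, or vector with the independence property in (a). Equivalently, the kernel of $\mathrm{II}$ on $\operatorname{Sym}^2T_B$ contains no nonzero tensor of rank at most two. These tensors form a closed cone, so being curved is an open condition in $z$.

**Lemma A.1.** *Let $E$ be a curved block.*

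1. *$\mathrm{II}(u,u')\ne0$ for all nonzero $u,u'\in E$.*
2. *If linear maps $X,X^*:E\to E$ satisfy $\mathrm{II}(Xu,u')=\mathrm{II}(u,X^*u')$ for all $u,u'$, then $X=X^*$ is a scalar.*

*Proof.* The first claim is clear for proportional vectors. For independent ones, $\mathrm{II}(u,u')=0$ would give $\mathrm{II}(u+u',u+u')=\mathrm{II}(u-u',u-u')$, contradicting (a).

For the second, $\mathrm{II}((X-X^*)u,u)=0$ for all $u$, so $X=X^*$. If $X$ has a real eigenvector $u$ with eigenvalue $\lambda$, then $\mathrm{II}(u,(X-\lambda)u')=0$ for all $u'$, so $X=\lambda$. Otherwise some $J=(X-a)/b$ satisfies $J^2u=-u$ for a nonzero $u$. Then $u$ and $Ju$ are independent and $\mathrm{II}(Ju,Ju)=-\mathrm{II}(u,u)$, contradicting (a). ∎

Call a block *nondegenerate* if none of its nonzero vectors is conjugate to the whole block. Curved blocks are nondegenerate. So are blocks satisfying (b), since such a vector would split off.

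**Lemma A.2 (Tensor structure of a group).** *Consider a point where every true block is curved or satisfies (b). Each group then has equally many true and learned blocks, say $k$, of one size, and they span the same subspace $T$.*

*If $k\ge2$, the blocks of the group are curved, and $T=E\otimes F$ with $\dim F=k$ and*
$$\mathrm{II}(e\otimes w,e'\otimes w')=\eta(w,w')\,q(e,e').\tag{A.1}$$
*Here $E$ is curved for $q$, and $\eta$ is a nondegenerate symmetric form. The true subspaces are $E\otimes w_1,\dots,E\otimes w_k$, and the learned ones are $E\otimes w_{k+1},\dots,E\otimes w_{2k}$. Each half of the $w_\alpha$ is an $\eta$-orthogonal basis with $\eta(w_\alpha,w_\alpha)=\epsilon_\alpha=\pm1$. No two of the $w_\alpha$ are proportional.*

*Proof.* Let $P_i$ and $\hat P_j$ be the projections of the true and learned splittings. By conjugacy, they are self-adjoint for $\mathrm{II}$. So for $u\in T_i$ and $u'\in T_l$,
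$$\mathrm{II}(P_l\hat P_ju,u')=\mathrm{II}(u,P_i\hat P_ju').\tag{A.2}$$

Suppose block $i$ satisfies (b) and $l\ne i$. Both sides of (A.2) then vanish. By nondegeneracy, $\hat P_j$ commutes with $P_i$. By the second part of (b), it restricts to $0$ or to the identity on $T_i$. Set these blocks aside.

Among the remaining blocks, call $X:T_i\to T_l$ *adjointable* if $\mathrm{II}(Xu,u')=\mathrm{II}(u,X^*u')$ for some $X^*:T_l\to T_i$. Adjoints and compositions of such maps are adjointable. By Lemma A.1, $X^*X=\lambda$ and $XX^*=\lambda'$ are scalars, and
$$\mathrm{II}(Xu,Xu')=\lambda\,\mathrm{II}(u,u').$$
If $X\ne0$, then $\lambda\neq0$ by Lemma A.1(1), and $\lambda'=\lambda$. So $X$ is invertible with adjointable inverse. The existence of a nonzero adjointable map is therefore an equivalence relation, and the map is unique up to a scalar.

In each class, use these maps to identify all blocks with one of them, $E$. The sum of the class becomes $E\otimes F$, and (A.1) holds with $\eta$ diagonal and nondegenerate. By (A.2), $\hat P_j$ preserves this sum and acts on it as $1\otimes p$ for a projection $p$ of $F$.

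Let $n_j\ge1$ be the sum of the ranks of these projections over all classes, plus the number of set-aside blocks on which $\hat P_j$ is the identity. Since $\sum_{j=1}^\ell n_j=\ell$, every $n_j$ equals $1$. Thus each learned subspace is a set-aside block or has the form $E\otimes w$. Within a class, these vectors $w$ form an $\eta$-orthogonal basis, which we normalize.

The matrix relating the two bases is invertible and block diagonal along the groups, so its diagonal blocks are square. We restrict $F$ to one group. Finally, if a learned basis vector is proportional to a true one, orthogonality shows that these two form a group by themselves. ∎

For a group with $k\ge2$, put $T_\alpha=E\otimes w_\alpha$ and $\varphi_\alpha=\epsilon_\alpha\eta(w_\alpha,\cdot)$. The $\varphi_\alpha$ are the coordinate functionals of the two bases. A symmetric multilinear map is *diagonal* for a splitting if it vanishes whenever two arguments lie in different summands.

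**Lemma A.3.** *In a group with $k\ge2$, the following hold.*

1. *A vector-valued symmetric bilinear map that is diagonal for both splittings has the form $\eta(w,w')\,G(e,e')$ with $G$ symmetric.*
2. *The cubes $\varphi_1^3,\dots,\varphi_{2k}^3$ are linearly independent. In particular, a symmetric trilinear map that is diagonal for both splittings is zero.*

*Proof.* A scalar form on $F$ that is diagonal in both bases equals $\eta(A\,\cdot,\cdot)$, where every $w_\alpha$ is an eigenvector of $A$. Adjacent blocks have the same eigenvalue. The group is connected, so $A$ is a scalar. Applying this for fixed $e,e'$ to each component gives the first claim.

Suppose $\sum_{\alpha\le k}c_\alpha\varphi_\alpha^3=\sum_{\alpha>k}c_\alpha\varphi_\alpha^3$. The derivative of this cubic in a direction $w$ is diagonal in both bases, so it equals $3\lambda(w)\eta$ for a linear functional $\lambda$. Hence $c_\alpha\varphi_\alpha=\epsilon_\alpha\lambda$ for all $\alpha$. Since $\varphi_1$ and $\varphi_2$ are independent, $\lambda=0$ and every $c_\alpha$ vanishes. ∎

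**Lemma A.4.** *Let block $B$ be nondegenerate. Suppose a fixed vector $\xi$ equals $Dg(z)\tau(z)$ as $z_B$ varies in an open set, with the other blocks fixed. Then $\tau_B=0$ there.*

*Proof.* The map $\tau$ is $C^1$ in $z_B$. Differentiating along $u\in T_B$ and applying $\Pi_z$ gives $\mathrm{II}(u,\tau_B)=0$. ∎

We also use an elementary fact: if a $C^1$ frame along an interval has its derivative in its own span, then the span is constant.

An *abelian differential* on a reduced projective curve is a global section of its dualizing sheaf. It is a rational $1$-form that is holomorphic at smooth points. On a smooth curve, these are exactly the holomorphic $1$-forms. The following theorem is classical; see Griffiths [1976], Henkin and Passare [1999], and Pereira and Pirio [2015, Chapters 3 and 4].

**Theorem A.5 (Abel's theorem and its converse).** *Take $N$ germs of smooth complex curves in $\mathbb P^k$, $k\geq2$, that meet a hyperplane $H_0$ transversally at distinct points. Let $p_\alpha(H)$ be their intersections with a nearby hyperplane $H$. Let $\omega_\alpha\not\equiv0$ be holomorphic $1$-forms on the germs. Then*
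$$\sum_\alpha\int_{p_\alpha(H_0)}^{p_\alpha(H)}\omega_\alpha=0\quad\text{for all $H$ near $H_0$}$$
*if and only if the germs lie on a reduced algebraic curve of degree $N$ and the $\omega_\alpha$ are restrictions of one abelian differential on it.*

### A.2 Proof of Theorem 4.4: Structure of Entanglement

**Step 1 - Reducing to one group.** Take any open box in the interior of the support. Shrink it so that every block of type (a) is curved throughout, and so that on each scalar block $\mathrm{II}$ vanishes either everywhere or nowhere.

Let $I$ be the set of scalar blocks on which it vanishes. For $i\in I$, the vector $D^2g^{(i)}(z_i)$ is tangent and does not depend on the other blocks. By Lemma A.4, it lies in the span of the velocities of the blocks in $I$. This span is therefore constant. As there is no flat family, $I$ is empty. So Lemma A.2 applies throughout the box.

An edge of the graph in Definition 3.2 persists at nearby points. Hence the graph is constant near a point of the box where the number of edges is largest. As the box was arbitrary, this gives the dense open set.

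There, $Dv$ is block diagonal along the groups. Fix a group with $k\ge2$ and freeze all other variables. Writing $a_i$ for its true objects, $b_j$ for its learned objects, and $z,y$ for their latents, we obtain
$$x(z):=\sum_{i=1}^ka_i(z_i)=\sum_{j=1}^kb_j(y_j)+\text{const},\qquad z=v(y).\tag{A.3}$$
From now on, $\Pi$ and $\mathrm{II}$ refer to $x$. Its tangent space is contained in that of $g$, so its blocks remain curved. Lemmas A.2–A.4 thus apply to $x$, which has a single group. Let $P_\alpha$ be the projection onto $T_\alpha$ in its own splitting.

**Step 2 - Entanglement forces smoothness.** Choose linear maps $\Lambda_i$ such that $\Lambda_i\circ a_i$ is a local diffeomorphism, and use it as the coordinate $z_i$. Then $\Lambda_iD^2a_i=0$. Do the same for each $b_j$. We show that if all objects are $C^r$ in these coordinates, with $r\ge2$, then they are $C^{r+1}$.

Under this hypothesis $v$ is $C^r$, so $\Pi$ and the $P_\alpha$ are $C^{r-1}$. Fix $i\le k$. Some learned $w_\alpha$ has a nonzero coordinate on $w_i$. It is not proportional to $w_i$, so it also has a nonzero coordinate on some $w_l$ with $l\ne i$, $l\le k$. The maps $X=P_lP_\alpha:T_i\to T_l$ and $X^*=P_iP_\alpha:T_l\to T_i$ are then invertible. By (A.2),
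$$\Pi_zD^2a_i(z_i)[u,u']=\Pi_zD^2a_l(z_l)\big[Xu,(X^*)^{-1}u'\big].$$
When the variables $z_{-i}$ other than $z_i$ are fixed, $D^2a_l(z_l)$ is constant. So the right side, and hence $\Pi_zD^2a_i(z_i)$, is $C^{r-1}$ in $z_i$.

By Lemma A.4, a vector that is tangent for all nearby values of $z_{-i}$ lies in $\operatorname{Im}Da_i(z_i)$, where $\Lambda_i$ is injective. We can therefore choose finitely many values $z_{-i}^1,\dots,z_{-i}^n$ such that
$$\xi\mapsto\big(\Lambda_i\xi,\ \Pi_{(z_i,z^1_{-i})}\xi,\ \dots,\ \Pi_{(z_i,z^n_{-i})}\xi\big)$$
is injective near a given $z_i$. This map has a $C^{r-1}$ left inverse, and it sends $D^2a_i$ to a $C^{r-1}$ function. So $a_i$ is $C^{r+1}$.

By (A.1), the learned blocks are curved too, so the same argument applies to the $b_j$. By induction, all objects and $v$ are $C^\infty$.

*Steps 3–6 treat the case $m\ge2$.*

**Step 3 - The Hessian of $v$ splits along the blocks.** Fix a point and identify the two tangent spaces by $Dv$. Then $S:=D^2v$ is a symmetric bilinear map $T\times T\to T$. Differentiating (A.3) gives
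$$D_y^2x-D_z^2x=Dx\circ S,\qquad \Pi\big(D^3_yx-D^3_zx\big)[u,u',u'']=\sum_{\rm cyc}\mathrm{II}\big(u,S(u',u'')\big).\tag{A.4}$$
The derivatives in $z$ are diagonal for the true splitting, and those in $y$ for the learned one. By the first equation, $S(e\otimes w,e'\otimes w')$ is therefore symmetric in $(e,e')$ and in $(w,w')$ separately.

Let $\mathcal S$ be the space of symmetric bilinear maps $E\times E\to E$. Define $\sigma(w;w',w'')\in\mathcal S$ by
$$\sigma(w;w',w'')(e',e'')=\big(1\otimes\eta(w,\cdot)\big)\,S(e'\otimes w',e''\otimes w'').$$
For some symmetric trilinear maps $c_\alpha$ on $E$, the second equation in (A.4) reads
$$\begin{aligned}\sum_\alpha\varphi_\alpha(w)\varphi_\alpha(w')\varphi_\alpha(w'')\,c_\alpha(e,e',e'')={}&q\big(e,\sigma(w;w',w'')(e',e'')\big)\\&+q\big(e',\sigma(w';w,w'')(e,e'')\big)\\&+q\big(e'',\sigma(w'';w,w')(e,e')\big).\end{aligned}\tag{A.5}$$

Set $w''=w'$ and $\delta=\sigma(w;w',w')-\sigma(w';w,w')$. The left side of (A.5) is symmetric in $e,e',e''$. The right side is a symmetric expression plus $q(e,\delta(e',e''))$, so this last term is symmetric as well. By Lemma A.1(2), $\delta(\cdot,e'')$ is a scalar $\theta(e'')$. The symmetry of $\delta$ gives
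$$\theta(e'')\,e'=\theta(e')\,e''\quad\text{for all }e',e''.$$
Since $m\ge2$, this forces $\delta=0$. This is where vector objects differ from scalar ones.

Polarizing $\delta=0$ gives $2\sigma(w;w',w'')=\sigma(w';w,w'')+\sigma(w'';w,w')$. So $\sigma$ equals its own symmetrization.

Now set all the $w$'s equal and all the $e$'s equal in (A.5):
$$\sum_\alpha\varphi_\alpha(w)^3c_\alpha(e,e,e)=3\,q\big(e,\sigma(w;w,w)(e,e)\big).$$
By Lemma A.1(1), the linear map sending $\rho\in\mathcal S$ to the cubic $e\mapsto q(e,\rho(e,e))$ is injective. Applying a left inverse yields $\sigma(w;w,w)=\sum_\alpha\varphi_\alpha(w)^3\rho_\alpha$ with $\rho_\alpha\in\mathcal S$. As $\sigma$ is totally symmetric, polarization gives
$$S(e\otimes w,e'\otimes w')=\sum_{\alpha=1}^{2k}\varphi_\alpha(w)\varphi_\alpha(w')\,\rho_\alpha(e,e')\otimes\epsilon_\alpha w_\alpha.\tag{A.6}$$

**Step 4 - A connection adapted to both splittings.** Call a symmetric bilinear map $T\times T\to T$ *blockwise* for a splitting if it is diagonal and sends each $T_\alpha\times T_\alpha$ of that splitting into $T_\alpha$. By (A.6), $S=\hat\Gamma-\Gamma$, with $\Gamma$ blockwise for the true splitting and $\hat\Gamma$ for the learned one. By Lemma A.3(2), this decomposition is unique. So $\Gamma$ and $\hat\Gamma$ are the components of a smooth section of a direct sum of smooth bundles, and are smooth.

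Let $\nabla$ be the torsion-free connection with Christoffel symbols $\Gamma$ in the coordinates $z$. In the coordinates $y$, its symbols are $\Gamma+S=\hat\Gamma$. Hence all $2k$ projections $P_\alpha$ are parallel.

The Hessian $\nabla^2x=D^2_zx-Dx\circ\Gamma$ is diagonal for the true splitting. So is
$$\Pi\nabla^3x[u,u',u'']=\Pi D_z^3x[u,u',u'']-\sum_{\rm cyc}\mathrm{II}\big(u,\Gamma(u',u'')\big).$$
The same formulas in $y$ show that both are diagonal for the learned splitting. By Lemma A.3(2), $\Pi\nabla^3x=0$. We may thus write
$$(\nabla_u\nabla^2x)[u',u'']=Dx\,K(u;u',u'')$$
for a smooth tensor $K$.

Since the $P_\alpha$ are parallel, $K(u;\cdot,\cdot)$ is also diagonal for both splittings. Lemma A.3(1) gives
$$\nabla^2x[e\otimes w,e'\otimes w']=\eta(w,w')\,G(e,e'),\qquad K(u;e\otimes w,e'\otimes w')=\eta(w,w')\,\kappa(u;e,e').\tag{A.7}$$

**Step 5 - The connection is flat.** Let $R$ be the curvature of $\nabla$. The Ricci identity for $Dx$, and the normal part of the Ricci identity for $\nabla^2x$, are
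$$K(t;u,u')-K(u;t,u')=-R(t,u)u',\tag{A.8}$$
$$\mathrm{II}\big(t,K(u;u',u')\big)-\mathrm{II}\big(u,K(t;u',u')\big)=-2\,\mathrm{II}\big(R(t,u)u',u'\big).\tag{A.9}$$

Take distinct true blocks $i,l$, with $u=u'\in T_i$ and $t\in T_l$. Then $K(u;t,u)=0$. As $R$ preserves $T_i$, (A.8) gives
$$K(t;u,u)=-R(t,u)u\in T_i.\tag{A.10}$$
Substituting into (A.9),
$$\mathrm{II}\big(t,K(u;u,u)\big)=3\,\mathrm{II}\big(u,K(t;u,u)\big).\tag{A.11}$$

Let $u=e\otimes w_i$ with $e\ne0$, and first choose $t=e\otimes w_l$. By (A.7), $K(\cdot\,;t,t)=\epsilon_i\epsilon_lK(\cdot\,;u,u)$. Exchanging the roles of $t$ and $u$ in (A.11) therefore gives
$$\mathrm{II}\big(u,K(t;u,u)\big)=3\,\mathrm{II}\big(t,K(u;u,u)\big).$$
Together with (A.11), this shows that both sides vanish. By Lemma A.1(1), $P_lK(u;u,u)=0$.

Now let $t\in T_l$ be arbitrary. The left side of (A.11) is zero, so (A.10) and Lemma A.1(1) give $K(t;u,u)=0$. Thus $\kappa(t;e,e)=0$ for all $e$, all $l$, and all $t\in T_l$. Hence $K=0$, and $R=0$ by (A.8).

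**Step 6 - The objects are paraboloids.** A flat torsion-free connection has local affine coordinates $s\in E\otimes F$. In them, the parallel projections $P_\alpha$ are constant. Write
$$s=\sum_is_i\otimes w_i=\sum_j\hat s_j\otimes w_{k+j}.$$
The differential of $s_i$ vanishes on the other true blocks, so $s_i$ is a coordinate depending only on $z_i$. Likewise, $\hat s_j$ depends only on $y_j$.

Since $\nabla^3x=0$, the map $x$ is a quadratic polynomial in $s$. By (A.7), its quadratic part is $\sum_i\epsilon_iQ(s_i)$ with $Q(e)=\tfrac12G(e,e)$. Comparing with (A.3) gives $a_i=c_i+L_is_i+\epsilon_iQ(s_i)$. The matrix defined by $w_{k+j}=\sum_iO_{ij}w_i$ has the stated properties, with $\hat\epsilon_j=\epsilon_{k+j}$.

*Steps 7 and 8 treat the case $m=1$.*

**Step 7 - The group is a hypersurface.** By (A.1), the space $V=\operatorname{Im}Dx+\mathbb Ra_i''$ has dimension $k+1$ and does not depend on $i$. When $z_l$ varies, choose $i\ne l$. The frame $(a_1',\dots,a_k',a_i'')$ then has its derivative in $V$. So $V$ is constant.

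Consider the $2k$ arcs traced by $[a_i']$ and $[b_j']$ in $\mathbb P(V)$. The second derivatives are not tangent. So these arcs are immersed and transversal to the hyperplane $H(z)=\mathbb P(\operatorname{Im}Dx(z))$. By Lemma A.2, they meet it in distinct points, and each half of these points is independent.

Intersecting a hyperplane with the first $k$ arcs is a smooth left inverse of $z\mapsto H(z)$. The dimensions agree, so this map is a local diffeomorphism. Let $\psi_\alpha$ denote $a_i$ or $-b_j$, viewed as a function on its arc. Then (A.3) becomes
$$\sum_{\alpha=1}^{2k}\psi_\alpha(p_\alpha(H))=\text{const}\quad\text{for all real $H$ near a base hyperplane $H_0$.}\tag{A.12}$$

**Step 8 - The arcs are algebraic.** We first show that they are analytic. Choose an affine chart $(t,r)\in\mathbb R\times\mathbb R^{k-1}$ that contains the $2k$ points, with $H_0=\{t=0\}$. Write the arcs as $r=r_\alpha(t)$, and regard $\psi_\alpha$ as a function of $t$. Choose linear functionals $\lambda,\mu$ such that the numbers $\lambda r_\alpha(0)$ are distinct and every $\mu\psi_\alpha'(0)$ is nonzero.

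Let $t_\alpha(a,b)$ be the parameter at which arc $\alpha$ meets the hyperplane $t=b+a\lambda r$. Implicit differentiation gives $\partial_at_\alpha=\lambda r_\alpha(t_\alpha)\,\partial_bt_\alpha$. Hence the functions
$$U_n(a,b)=\sum_\alpha\int_0^{t_\alpha(a,b)}(\lambda r_\alpha(t))^n\,\mu\psi_\alpha'(t)\,dt$$
satisfy $\partial_aU_n=\partial_bU_{n+1}$. By (A.12), $U_0$ is constant, so $\partial_b^nU_n=\partial_a^nU_0=0$ for $n\ge1$. Setting $a=0$, we see that
$$\sum_\alpha(\lambda r_\alpha(b))^n\,\mu\psi'_\alpha(b)$$
is a polynomial in $b$ for every $n\ge0$.

The map $(\xi_\alpha,\nu_\alpha)_\alpha\mapsto(\sum_\alpha\nu_\alpha\xi_\alpha^n)_{0\le n<4k}$ has a confluent Vandermonde Jacobian, up to the factors $\nu_\alpha$. It is therefore locally invertible where the $\xi_\alpha$ are distinct and the $\nu_\alpha$ are nonzero. By the analytic inverse function theorem, $\lambda r_\alpha$ and $\mu\psi_\alpha'$ are analytic near $0$. The admissible $\lambda$ and $\mu$ span their dual spaces, so $r_\alpha$ and $\psi_\alpha$ are analytic.

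Now complexify (A.12) and apply Theorem A.5 to the forms $\mu\,d\psi_\alpha$. The arcs lie on a reduced curve $C$ of degree $2k$. Their Zariski closure already has degree at least $2k$, so it equals $C$. In particular, $C$ is real and does not depend on $\mu$.

Letting $\mu$ run through an admissible basis, we find that the $d\psi_\alpha$ are restrictions of one real $V$-valued abelian differential $\omega$. By construction, $\omega(p)$ is nonzero and lies in the line $p$. Finally, $\psi_i$ is an analytic immersion, so the chart $\gamma_i$ is $C^2$ in the original latent coordinate. The group is an abelian family. ∎

### A.3 Proof of Theorem 4.3: Characterization of Identifiability

**Sufficiency.** Suppose there is no exceptional family. In Theorem 4.4, a group with $k\ge2$ is an abelian family or contains twin paraboloids. So $Dv$ is a block permutation matrix on a dense subset of its domain. There are finitely many block patterns, each is a closed condition, and $Dv$ is continuous and invertible. Hence $Dv$ is a block permutation matrix everywhere.

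**Necessity.** Suppose a family is exceptional at $z$. We construct an additive $C^2$ parametrization near $z$ that is entangled at $z$. Objects not mentioned are left unchanged.

*Flat family with $k\ge2$.* The sum of its objects parametrizes an open subset of an affine space. Parametrize that set linearly, using a basis with no vector proportional to a true velocity at $z$.

*Flat family with $k=1$.* Write $g^{(i)}=c+t(z_i)\xi$, and pick a coordinate $z_b$ in another block $B$. Set $y_i=t(z_i)-z_b$ and $y_B=z_B$. Take $\hat g^{(i)}=c+y_i\xi$ and $\hat g^{(B)}=g^{(B)}(y_B)+y_b\xi$.

*Twin paraboloids with sign $\epsilon$.* Substitute $s=2\hat s+\hat s'$ and $s'=-\epsilon\hat s+2\hat s'$. This change is invertible and mixes the blocks. It preserves additivity, because
$$Q(s)+\epsilon Q(s')=(4+\epsilon)Q(\hat s)+(1+4\epsilon)Q(\hat s').$$

*Abelian family.* Each half of the $2k$ points is independent, so either half gives local coordinates on the space of hyperplanes. By Theorem A.5,
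$$\sum_{i=1}^k\int_{p_i}^{p_i(H)}\omega=-\sum_{j=1}^k\int_{p_{k+j}}^{p_{k+j}(H)}\omega.$$
Up to a constant, use the terms on the right as the learned objects. Their velocities lie on the lines $p_{k+j}$. They are thus independent, and none is proportional to a true velocity of the family.

It remains to make the learner globally defined. Write each learned component as its affine approximation at the base point plus a remainder, and multiply the remainder by a smooth cutoff on a small ball. For a small enough ball, $D\hat g$ is uniformly close to a constant injective matrix. Let $\Lambda$ be a left inverse of that matrix. Then $\Lambda\circ\hat g$ is a $C^2$-diffeomorphism of $\mathbb R^{d_z}$.

Set $\hat f=(\Lambda\circ\hat g)^{-1}\circ\Lambda$. On a small closed ball around $z$, the pair $(\hat f,\hat g)$ is an exact learner that is not locally disentangled. ∎

### A.4 Proof of Corollary 4.6: Global Disentanglement and Extrapolation

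By Theorem 4.3, $Dv$ is a block permutation matrix everywhere. Its pattern is locally constant and $\mathcal Z^{\rm train}$ is connected, so the pattern is one permutation $\pi$.

Since $D\hat g=Dg\,Dv$, the function
$$z\mapsto\hat g^{(B)}\big((v^{-1})_B(z)\big)-g^{(\pi(B))}(z_{\pi(B)})$$
has zero derivative on $\mathcal Z^{\rm train}$. It is therefore constant along piecewise $C^1$ paths, hence on $\Omega$, and hence on its closure. This proves (4.1).

Exact reconstruction shows that the constants sum to zero. Summing (4.1) at the points $z^B$ gives the extrapolation formula. If $g^{(\pi(B))}$ is injective, (4.1) determines $z_{\pi(B)}$ from $\hat z_B$. ∎
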